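# A Vanishing Action Gradient Certifies Global Optimality of Continuous Policies for Reversible, Weakly Coupled Affine Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Action dependent heuristic dynamic programming can train its actor by driving the action gradient of the state-action value function to zero. That function need not be convex in the action, so we ask whether training can come to rest at a nonoptimal policy. We consider reversible discrete-time affine systems with quadratic cost, and continuous admissible policies with continuously differentiable value functions. The first-order condition, holding at every state, implies global optimality whenever an explicit coupling number is below 1. This number vanishes for a constant input matrix, and no threshold above 1 is valid. For a constant input matrix, unconstrained inputs, and a drift whose inverse is Lipschitz in the input directions, we also prove gradient dominance. A Lipschitz actor with small relative action gradient ε, paired with a nonnegative critic of small relative Bellman error δ, is optimal within a factor 1 + O(δ + ε²). A mean-square version holds under a growth condition, with a sharp constant for one input and an added smoothness assumption for several. The drift need not be close to linear.**

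***Note to Practitioners*—A small action gradient normally says nothing about distant actions. For the plants treated here it does, provided that the actor is continuous and the gradient is small at all the relevant states. Near-optimality can then be bounded from transitions whose actions lie arbitrarily close to the actor's own. The results assess a trained controller and do not assert that training converges.**

***Index Terms*—Action dependent heuristic dynamic programming, global optimality, gradient dominance, policy iteration, topological degree.**

## I. INTRODUCTION

Policy iteration calls for a global minimization over the actions at every state, but implementations usually settle for a first-order condition. In the model-free scheme of Zhao, Xia, and Wang [1], the actor minimizes the squared action gradient of the critic, and the iteration stops when the actor no longer changes. Deterministic policy gradient methods [2] use the same gradient.

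The justification in [1, Lemma 2] is that the state-action value function is convex in the action. Section V-A shows that this fails for a smooth scalar plant. An example with nonunique greedy actions, for a nonsmooth plant and cost, appears in [3]. This raises the question studied here: *can the action gradient vanish at every state for an admissible policy that is not optimal?*

For linear systems and linear policies, Fazel *et al.* [4] excluded this by proving gradient dominance, that is, a bound on the excess cost by the squared gradient. Han *et al.* [5] treated small nonlinear perturbations. The general theory of Bhandari and Russo [6] assumes that the one-step problem has no suboptimal stationary points, which is the property in doubt here. Kim *et al.* [7] related local solutions of dynamic programming to local solutions of trajectory optimization.

The closest ideas come from outside control. Orbits on invariant Lagrangian graphs of suitable twist maps minimize the action [8], [9], a discrete form of Weierstrass's field theory. Injectivity of a gradient is linked to convexity in [10], and a similar local-to-global step is used in optimal transport [11]. In control terms, these results concern exact solutions of fully actuated problems. The proof of our Theorem 1 follows the same principle.

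The first contribution is a condition, with a sharp threshold, under which the answer is no. It allows underactuation, input constraints, and a state-dependent input matrix. The second is a set of bounds for inexact solutions, where injectivity is lost and a degree argument replaces it. To our knowledge, these are the first gradient dominance bounds for noiseless, undiscounted, discrete-time control that allow nonlinear policies and strongly nonlinear drift without assuming a benign one-step problem.

Section II states the problem. Section III treats exact solutions, and Section IV inexact ones. Section V gives examples and proves sharpness. Section VI concludes.

## II. PROBLEM STATEMENT

Consider the system
$$x_{k+1}=f(x_k)+g(x_k)u_k,\qquad x_k\in\mathbb R^n,\quad u_k\in U. \tag{1}$$
Here $f$ and $g$ are continuous, $f(0)=0$, and $U\subseteq\mathbb R^m$ is closed, convex, and contains $0$. The local cost is quadratic with positive definite weights. After linear changes of coordinates, it is
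$$\ell(x,u)=|x|^2+|u|^2 .$$

For a policy $h$, let $F=f+gh$ be the closed-loop map and $V^h$ the infinite-horizon sum of $\ell$. Let $V^*$ be the infimum of that sum over all control sequences. For any function $W$, put
$$Q_W(x,u)=\ell(x,u)+W(f(x)+g(x)u).$$
The state-action value function of $h$ is $Q^h=Q_{V^h}$.

*Definition 1 (Admissible Policy):* A policy $h:\mathbb R^n\to U$ is admissible if it is continuous, $h(0)=0$, and $V^h$ is finite.

Every trajectory of finite cost tends to the origin, so this agrees with [1].

*Definition 2 (Critical Policy):* An admissible policy $h$ is critical if $V^h\in C^1$ and, at every $x$, the action $u=h(x)$ satisfies
$$\partial_uQ^h(x,u)^T(u'-u)\ge0\quad\text{for all }u'\in U. \tag{2}$$

For $U=\mathbb R^m$, this says that the action gradient vanishes. Critical policies are thus the zeros of the unregularized actor objective of [1] when the critic is exact.

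*Assumption 1 (Reversibility):* There is a continuous map $\phi:\mathbb R^n\times U\to\mathbb R^n$ such that $f(x)+g(x)u=y$ if and only if $x=\phi(y,u)$.

By the contraction principle, this holds for Euler discretizations of Lipschitz vector fields when $U$ is compact and the step is small.

*Definition 3 (Coupling Number):* Under Assumption 1, $\kappa(h)$ is the supremum over $y$ of the Lipschitz constant of
$$U\ni u\mapsto\tfrac12\,g(\phi(y,u))^T\nabla V^h(y).$$
We speak of weak coupling when $\kappa(h)<1$. No second derivative of $V^h$ enters this condition.

## III. OPTIMALITY OF CRITICAL POLICIES

We begin with the usual verification inequalities, in the relaxed form of [12].

*Lemma 1:* Let $W\ge0$ be continuous with $W(0)=0$, and let $a,b>0$.

1. If $W(x)\ge a\,\ell(x,h(x))+W(F(x))$ for all $x$, then $V^h\le W/a$.
2. If $W(x)\le b\,\ell(x,u)+W(f(x)+g(x)u)$ for all $x$ and $u\in U$, then $W\le bV^*$.

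*Proof:* Sum the first inequality along the trajectory of $h$ and use $W\ge0$. Sum the second along any trajectory of finite cost, on which $W(x_k)\to0$. ∎

*Theorem 1:* Let Assumption 1 hold, and let $h$ be critical with $\kappa(h)<1$. Then $h(x)$ is the only action satisfying (2) at $x$, and $V^h=V^*$.

*Proof:* Let $\Pi$ be the Euclidean projection onto $U$, and set
$$T_y(u)=\Pi\big(-\tfrac12g(\phi(y,u))^T\nabla V^h(y)\big).$$
If $y=f(x)+g(x)u$, then $\partial_uQ^h(x,u)=2u+g(x)^T\nabla V^h(y)$. Hence (2) is equivalent to $u=T_y(u)$.

The map $T_y$ is a contraction of $U$, uniformly in $y$, and it depends continuously on $y$. It therefore has a unique fixed point $a(y)$, which is continuous in $y$. Put $X(y)=\phi(y,a(y))$. A pair $(x,u)$ that satisfies (2) is then determined by its next state $y$:
$$x=X(y),\qquad u=a(y). \tag{3}$$

Since $h$ is critical, (3) gives $X\circ F=\mathrm{id}$ and $h=a\circ F$. Thus $F:\mathbb R^n\to\mathbb R^n$ is continuous and injective, and invariance of domain [13] shows that its image is open. The image equals $\{y:F(X(y))=y\}$, so it is also closed. Therefore $F$ is onto.

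Now let $(x,u)$ satisfy (2), with next state $y$. Write $y=F(x')$. By (3), $x=X(y)=x'$ and $u=a(F(x))=h(x)$.

The continuous function $Q^h(x,u)\ge|u|^2$ attains its minimum over $U$, and every minimizer satisfies (2). So $h(x)$ is the minimizer, and $V^h(x)\le Q^h(x,u)$ for all $u\in U$. Lemma 1 gives $V^h\le V^*$. ∎

*Corollary 1:* Let $f$ be a homeomorphism of $\mathbb R^n$. Suppose that $g$ is constant, or that $f=(f_1,f_2)$ and
$$f(x)+g(x)u=\big(f_1(x),\ f_2(x)+N(f_1(x))u\big) \tag{4}$$
with $N$ continuous. Then there is at most one critical policy, and it is optimal.

*Proof:* For constant $g$, take $\phi(y,u)=f^{-1}(y-gu)$. For (4), take $\phi(y,u)=f^{-1}(y_1,y_2-N(y_1)u)$. In both cases $g(\phi(y,u))$ is independent of $u$, so $\kappa(h)=0$. By Theorem 1, any critical policy selects the unique minimizer of $Q_{V^*}(x,\cdot)$. ∎

The form (4) describes a mechanical system that drifts and then receives an impulse through a position-dependent gain.

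## IV. MODEL-FREE OPTIMALITY BOUNDS

A trained actor satisfies (2) only approximately, and its closed-loop map need not be injective. This section shows that the conclusion survives such errors.

### A. Framework

*Assumption 2:* $U=\mathbb R^m$, $g\equiv B$ has full column rank, and $f$ is a homeomorphism of $\mathbb R^n$. For some $\beta>0$, the map
$$\sigma(x,v)=f^{-1}(f(x)+Bv)$$
satisfies $|\sigma(x,v)-x|\le\beta|v|$ for all $x$ and $v$.

For example, take the mass-spring system
$$f(x)=(x_1+\tau x_2,\ x_2-\tau s(x_1)),\qquad B=(0,\tau)^T,$$
where $\tau>0$ and $s$ is any continuous nondecreasing force with $s(0)=0$. The equation $f(x)=z$ reads $x_1+\tau^2s(x_1)=z_1-\tau z_2$ and $x_2=(z_1-x_1)/\tau$. Hence Assumption 2 holds with $\beta=\tau\sqrt{1+\tau^2}$.

Let $h$ be continuous, and let the critic $W\ge0$ be $C^1$. Define the action gradient and the greedy gap by
$$r(x)=\partial_uQ_W(x,h(x)),\qquad \Delta(x)=Q_W(x,h(x))-\min_uQ_W(x,u).$$
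For a fixed $x$, put
$$H_x(v)=v+h(\sigma(x,v)),\qquad \Phi(w)=|w|^2+W(f(x)+Bw).$$
The action $H_x(v)$ takes $x$ to the state that the policy reaches from $\sigma(x,v)$. Direct substitution gives
$$Q_W(\sigma(x,v),w-v)=|\sigma(x,v)|^2+|v|^2+\Phi(w)-2v^Tw, \tag{5}$$
and differentiation in $w$ gives
$$\nabla\Phi(H_x(v))=2v+r(\sigma(x,v)). \tag{6}$$

We say that $h$ has *slope at most $L$* if every $H_x$ is $L$-Lipschitz. Since $\sigma(\sigma(x,v),v')=\sigma(x,v+v')$, a Lipschitz policy has slope at most $1+\beta\operatorname{Lip}(h)$.

The next lemma says that a continuous, nearly critical actor already visits every next state available from $x$, although it does so from other states.

*Lemma 2:* Suppose that $|r(\sigma(x,v))|\le c+|v|$ for all $v$. Then $H_x$ is onto. If $m=1$, then $H_x(v)\to\pm\infty$ as $v\to\pm\infty$.

*Proof:* Write $H=H_x$. By (6), $|\nabla\Phi(H(v))|\ge|v|-c$. As $\nabla\Phi$ is continuous, $|H(v)|\to\infty$ when $|v|\to\infty$.

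If $H(v)=H(-tv)$ with $t\in[0,1]$, then (6) gives
$$2(1+t)|v|\le2c+(1+t)|v|,$$
so $|v|\le2c$. On a sphere of radius $\rho>2c$, the homotopy $H(v)-H(-tv)$ therefore has no zero. It joins $H-H(0)$ to an odd map.

By Borsuk's theorem [13], a continuous odd map on a centered ball, with no zero on the boundary, has odd degree at $0$. Thus $H$ has odd degree at $H(0)$ on the ball of radius $\rho$. Given $w$, take $\rho$ so large that the image of the sphere misses the segment from $H(0)$ to $w$. The degree at $w$ is then also odd, so $w$ is attained.

For $m=1$, $H(v)$ tends to $+\infty$ or to $-\infty$ as $v\to+\infty$. In the second case, (6) makes $\Phi'$ positive on a left half-line, which contradicts $\Phi(w)\ge w^2$. The argument for $v\to-\infty$ is symmetric. ∎

### B. Uniform Errors

*Theorem 2:* Let Assumption 2 hold. Let $h$ be continuous, and let $W\ge0$ be $C^1$ with $W(0)=0$. Suppose that, for all $x$,
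$$|W(x)-Q_W(x,h(x))|\le\delta|x|^2,\qquad |r(x)|\le\varepsilon|x|, \tag{7}$$
where $\delta<1$ and $\varepsilon\beta\le1$. Then $h$ is admissible. Moreover,
$$V^h\le\frac{1+\delta+\theta}{1-\delta}\,V^* \tag{8}$$
in each of the following cases:

1. $h$ has slope at most $L$, and $\theta=\frac52L\varepsilon^2$.
2. $m=1$, $|h(x)|\le K|x|$ for all $x$, and $\theta=(K+\frac12)\varepsilon$.

*Proof:* At $x=0$, (7) forces $h(0)=0$. Lemma 1 with $a=1-\delta$ gives $V^h\le W/(1-\delta)$, so $h$ is admissible. It suffices to prove
$$Q_W(x,h(x))\le Q_W(x,u)+\theta\,\ell(x,u) \tag{9}$$
for all $x$ and $u$, since (7), (9), and Lemma 1 then give $W\le(1+\delta+\theta)V^*$.

Fix $x$ and put $c=\varepsilon|x|$. Then $|r(\sigma(x,v))|\le c+|v|$, so Lemma 2 applies. Note that $Q_W(x,u)=|x|^2+\Phi(u)$ and $h(x)=H_x(0)$.

*Case 1.* Let $w^*$ minimize $\Phi$, and write $w^*=H_x(v^*)$. Since $\nabla\Phi(w^*)=0$, (6) gives $2|v^*|\le c+|v^*|$, so $|v^*|\le c$. Using (6) again,
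$$|\nabla\Phi(H_x(tv^*))|\le(1+3t)c,\qquad 0\le t\le1.$$
The path $t\mapsto H_x(tv^*)$ joins $h(x)$ to $w^*$ with speed at most $Lc$. Hence
$$\Delta(x)\le Lc^2\int_0^1(1+3t)\,dt=\tfrac52L\varepsilon^2|x|^2,$$
which implies (9).

*Case 2.* Every $w>h(x)$ equals $H_x(v)$ for some $v>0$, so (6) gives $\Phi'(w)\ge v-c\ge-c$. Likewise, $\Phi'(w)\le c$ for $w<h(x)$. Therefore
$$\Phi(h(x))-\Phi(u)\le\varepsilon|x|\,|u-h(x)|\le(K+\tfrac12)\varepsilon\,\ell(x,u).$$
This is (9). ∎

The second case places no limit on how steep the actor may be.

To relate (7) to the networks of [1], let $\hat Q$ be the critic network, take $W(x)=\hat Q(x,h(x))$, and let $e=\hat Q-Q_W$ be the Bellman error. The two quantities in (7) are $e$ and $\partial_u\hat Q-\partial_ue$, both evaluated at $u=h(x)$. The Bellman error at distant actions plays no role.

The actor of [1] has a bounded output. For such actors, a bounded region of states suffices.

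*Corollary 2:* In the first case of Theorem 2, suppose also that $|h|\le\bar u$ and $W(x)\ge|x|^2$. Fix $\rho>0$, and let $D\ge0$ satisfy $D^2=\max_{|x|\le\rho}Q_W(x,h(x))$. If (7) holds only for $|x|\le\rho+\beta(\bar u+D)$, then (8) still holds at each $x_0$ with $W(x_0)<(1-\delta)\rho^2$.

*Proof:* By induction, $W$ does not increase along the trajectory of $h$ from $x_0$, and this trajectory stays in the ball $|x|\le\rho$. Hence $V^h(x_0)\le W(x_0)/(1-\delta)<\rho^2$. Every competing trajectory of cost below $\rho^2$ also stays in the ball, so (9) is needed only there.

For $|x|\le\rho$, we have $|w^*|^2\le\Phi(h(x))\le D^2$. The map $v\mapsto w^*-h(\sigma(x,v))$ sends the ball $|v|\le\bar u+D$ into itself. Brouwer's theorem gives a fixed point $v^*$, for which $H_x(v^*)=w^*$. Condition (7) holds at each $\sigma(x,tv^*)$ with $0\le t\le1$, so the rest of Case 1 is unchanged. ∎

### C. Mean-Square Error

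The actor objective of [1] is a sum of squares over states, so a mean-square bound is also of interest. Take $W=V^h$, and let $\mu(S)$ be the Lebesgue measure of $f(S)$.

We compare $h$ with a random trajectory $(x_k,u_k)$ of (1) of almost surely finite cost, such as an optimal trajectory from a random initial state. Let $\omega:\mathbb R^n\to[0,\infty]$ be lower semicontinuous and dominate its occupation measure:
$$\sum_k\Pr(x_k\in S)\le\int_S\omega\,d\mu\quad\text{for all Borel }S.$$
With $t_+=\max(t,0)$, define
$$\mathcal E=\mathbb E\Big(V^h(x_0)-\sum_k\ell(x_k,u_k)\Big)_+,\qquad \bar\omega(x)=\sup_{0\le t\le1}\omega\big(\sigma(x,t\,r(x)/2)\big).$$
For $m=1$, put $J(x)=H_x'(0)$, which exists $\mu$-almost everywhere for a policy of finite slope. When $f$ is a $C^1$ diffeomorphism and $h$ is $C^1$, $J=\det DF/\det Df$.

*Theorem 3:* Let Assumption 2 hold. Let $h$ be admissible with slope at most $L$ and $V^h\in C^1$. Suppose that $|r(x)|\le C+|x|/\beta$ for some constant $C$.

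1. If $m=1$, then
$$\mathcal E\le\frac14\int r^2J_+\,\bar\omega\,d\mu. \tag{10}$$
2. For any $m$, if every $\partial_uQ^h(x,\cdot)$ is $\Lambda$-Lipschitz, then
$$\mathcal E\le\frac L4\Big(\frac{\Lambda L}2\Big)^{m+1}\int|r|^2\,\bar\omega\,d\mu. \tag{11}$$

*Proof:* Sum the inequalities
$$V^h(x_k)\le\Delta(x_k)+\ell(x_k,u_k)+V^h(x_{k+1}),$$
as in the performance difference lemma [14]. This gives $\mathcal E\le\int\Delta\,\omega\,d\mu$.

In the coordinate $z=f(x)$, the sets $\sigma(x,\mathbb R^m)$ are parallel affine subspaces. By Fubini's theorem, it suffices to bound $\int\Delta\,\omega\,dv$ on each of them. Fix $x$, write $H=H_x$, and regard $r,\Delta,\omega,\bar\omega,J$ as functions of $v$ through $\sigma(x,v)$. Lemma 2 applies with $c=C+|x|/\beta$. By (5),
$$\Delta(v)=\max_w\big[\Phi(H(v))-\Phi(w)-2v^T(H(v)-w)\big]. \tag{12}$$

*Part 1.* Here $J=H'$. For $w>H(v)$, the bracket in (12) equals $\int_{H(v)}^w(2v-\Phi'(t))\,dt$.

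Let $\bar H(s)=\max_{[v,s]}H$ for $s\ge v$. This function is Lipschitz, nondecreasing, and unbounded. For almost every $s$, either $\bar H'(s)=0$, or $\bar H(s)=H(s)$ and $\bar H'(s)=H'(s)$. Substituting $t=\bar H(s)$ and using (6) bounds the bracket by
$$\int_v^\infty\big(-r(s)-2(s-v)\big)_+H'(s)_+\,ds.$$
For $w<H(v)$, the running minimum to the left gives the bound
$$\int_{-\infty}^v\big(r(s)-2(v-s)\big)_+H'(s)_+\,ds.$$

Thus $\Delta(v)\le\int k(v,s)H'(s)_+\,ds$, where $k(v,s)=|r(s)|-2|v-s|$ for $v$ between $s$ and $s+r(s)/2$, and $k(v,s)=0$ otherwise. On that interval, $\omega(v)\le\bar\omega(s)$. Also $\int k(v,s)\,dv=r(s)^2/4$. Multiplying by $\omega(v)$ and integrating gives (10).

*Part 2.* The map
$$S(s)=\tfrac12\nabla\Phi(H(s))=s+\tfrac12r(s)$$
is $(\Lambda L/2)$-Lipschitz. Given $v$, Lemma 2 writes a maximizer in (12) as $H(s)$. Its first-order condition is $S(s)=v$. Since $\nabla\Phi$ is $\Lambda$-Lipschitz,
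$$\Delta(v)\le\frac\Lambda2|H(v)-H(s)|^2\le\frac{\Lambda L^2}8|r(s)|^2,$$
and $\omega(v)\le\bar\omega(s)$. The area formula [15] states that
$$\int\sum_{s\in S^{-1}(v)}\psi(s)\,dv=\int\psi\,|\det DS|\,ds$$
for Borel $\psi\ge0$. Taking $\psi=|r|^2\bar\omega$ and using $|\det DS|\le(\Lambda L/2)^m$ gives (11). ∎

## V. EXAMPLES

All four examples are scalar and are verified analytically.

### A. A Nonconvex State-Action Value Function

Let $f(x)=3x+2\sin x$, $g=1$, and $U=\mathbb R$. Assumption 2 holds with $\beta=1$. The policy $h=-f$ is admissible, with $V^h=x^2+f^2$. When the next state is $\pi/2$,
$$\partial_u^2Q^h=4+2(f')^2+2ff''=14-6\pi<0.$$
Convexity in the action therefore fails within the class covered by Sections III and IV.

### B. An Irreversible System

Choose a smooth $F$ with $|F|\le1$, $F(x)=x/\sqrt6$ on $[-1,1]$, $F(2)=0$, and $F(3)=1$. Let $f=4F$, $g=1$, $U=\mathbb R$, and $h=-3F$.

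The function $V=x^2+12F^2$ equals $3x^2$ on $[-1,1]$. Hence $V=x^2+h^2+V\circ F$, and $V^h=V$. The action gradient is $2h+6F=0$, so $h$ is critical. However,
$$Q^h(3,-2)=17<21=V^h(3).$$
Reversibility thus cannot be omitted, even for constant $g$.

### C. Sharpness of the Coupling Threshold

*Theorem 4:* For every $\kappa_0>1$, there is a scalar system (1), with $U$ a compact interval, that satisfies Assumption 1 and has a nonoptimal critical policy $h$ with $\kappa(h)<\kappa_0$. Moreover, every $h(x)$ is a strict local minimizer of $Q^h(x,\cdot)$ on $U$.

*Proof:* We prescribe the value function and construct the plant from it.

*Parameters.* Fix $0<\eta\le1/10$, and put
$$g_0=\tfrac14,\quad g_1=(1+\eta)g_0,\quad p=64/\eta,\quad \bar u=\tfrac12(1+2\eta)g_0p,\quad U=[-\bar u,\bar u].$$
Choose $d\in(0,1)$ and a smooth $\chi$ supported in $[2,3]$, with $0\le\chi<2/g_0^2=32$, such that
$$\int_2^3(t-2)\chi(t)\,dt>\frac{(1+d)^2}{g_1^2}. \tag{13}$$
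This is possible because the integral can approach $1/g_0^2>1/g_1^2$.

Choose a smooth even $V$ with $V(0)=0$ and the following properties on $t\ge0$:

- $V''=-\chi$ on $[2,3]$, and $V''\ge0$ elsewhere.
- $V'=p$ on $[3,p/4]$.
- $V'(t)\ge3t$.

For instance, take $V'$ concave on $[0,2]$, and let $V''$ rise to $4$ on $[p/4,p/4+1]$ and remain there. Note that $|V'|\le p+32=(1+\eta/2)p$ on $[-p/4,p/4]$.

Let $G$ be smooth, even, and nondecreasing on $t\ge0$, with $G=g_0$ on $[0,3]$ and $G=g_1$ on $[3+d,\infty)$. Then
$$1+\tfrac12G^2V''>0\quad\text{everywhere}. \tag{14}$$
Put $A=\Pi(-GV'/2)$ and $M=V+A^2$. The projection is inactive on $[0,p/4]$, where
$$M'=V'\big(1+\tfrac12G^2V''\big)+\tfrac12GG'(V')^2>0\quad(t>0).$$
Beyond $p/4$, $|A|$ is nondecreasing. So $M$ is an increasing bijection of $[0,\infty)$, as is $V(t)-t^2$.

*Plant and policy.* Define the odd increasing homeomorphism $F$ by $M(F(x))=V(x)-x^2$, and set
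$$g=G\circ F,\qquad h=A\circ F,\qquad f=F-gh.$$
Then $V=x^2+h^2+V\circ F$. Summing along trajectories shows that $h$ is admissible and $V^h=V$. The definition of $A$ makes $h$ critical, and (14) makes each $h(x)$ a strict local minimizer.

*Reversibility.* In terms of $t=F(x)$, the next state is
$$\Psi(t,u)=t+G(t)(u-A(t)).$$
On $[0,p/4]$,
$$\partial_t\Psi=1+\tfrac12G^2V''+G'(GV'+u).$$
Where $G'=0$, this is positive by (14). Elsewhere, $3<t<3+d$ and
$$\partial_t\Psi\ge1+G'g_0p\big(\tfrac12-\eta\big). \tag{15}$$
Beyond $p/4$, $\Psi$ is strictly increasing and unbounded in $t$. Since $\Psi(-t,-u)=-\Psi(t,u)$, each $\Psi(\cdot,u)$ is an increasing bijection of $\mathbb R$. Its inverse is then jointly continuous, which proves Assumption 1.

*Coupling number.* Fix $y$, and let $t(u)$ solve $\Psi(t,u)=y$. The function $G(t(u))$ is $C^1$, and its derivative vanishes unless $3<|t|<3+d$. In that range, implicit differentiation, (15), and symmetry give
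$$\Big|\frac{d}{du}G(t(u))\Big|=\frac{|G'|\,G}{\partial_t\Psi}\le\frac{2(1+\eta)}{(1-2\eta)p}.$$
There we also have $|y|\le4+2g_1\bar u\le p/4$, so $|V'(y)|\le(1+\eta/2)p$. Hence
$$\kappa(h)\le\frac{(1+\eta/2)(1+\eta)}{1-2\eta},$$
which is below $\kappa_0$ for small $\eta$.

*Nonoptimality.* Let $F(x_0)=3+d$. The action $u_0=h(x_0)-(1+d)/g_1$ leads to the state $2$. It lies in $U$, because $|u_0|\le g_1p/2+8=\bar u$.

As a function of the next state $t\in[2,3+d]$, $Q^h(x_0,\cdot)$ has second derivative $2/g_1^2-\chi(t)$, and its first derivative vanishes at $3+d$. By Taylor's formula and (13),
$$Q^h(x_0,u_0)-V^h(x_0)=\int_2^{3+d}(t-2)\Big(\frac2{g_1^2}-\chi(t)\Big)dt<0 .$$
Therefore $V^*(x_0)<V^h(x_0)$. ∎

### D. Sharpness of the Mean-Square Constant

Let $x_{k+1}=x_k+u_k$ and $h=-\gamma x$, and let $\gamma$ tend to the optimal gain $\gamma^*$. Then $V^h=Px^2$ with $P=P^*+O((\gamma-\gamma^*)^2)$. The greedy gain is therefore
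$$\hat\gamma=P/(1+P)=\gamma^*+O((\gamma-\gamma^*)^2),$$
and $r(x)=2(1+P)(\hat\gamma-\gamma)x$. Along the optimal trajectory,
$$V^h(x_0)-V^*(x_0)=(1+P)\big[(\gamma-\hat\gamma)^2-(\gamma^*-\hat\gamma)^2\big]\sum_kx_k^2=\frac{1+o(1)}{4(1+P)}\sum_kr(x_k)^2 .$$
Also $J=1-\gamma\to1/(1+P^*)$.

Give $x_0$ a symmetric triangular density, and let $\omega$ be the optimal occupation density. It is nonincreasing in $|x|$, so $\omega(x)\le\bar\omega(x)\le\omega((1-o(1))x)$. The ratio of the two sides of (10) then tends to $1$. Thus the constant $1/4$ cannot be lowered. The same example shows that the order $\varepsilon^2$ in Theorem 2 is attained.

## VI. CONCLUSION

The convexity invoked in [1] can fail, but a vanishing action gradient still certifies optimality for a large class of plants. For a reversible system, a continuous admissible policy with a $C^1$ value function and coupling number below 1 is optimal as soon as it is critical. The threshold cannot be raised, and reversibility cannot be omitted. Under Assumption 2, the conclusion is stable under errors of the actor and the critic.

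These results do not assert that a critical policy exists. Under the hypotheses of Corollary 1, there is none if no optimal policy is continuous. Two questions remain open: the boundary case $\kappa(h)=1$, and whether the slope-free bound of Theorem 2 extends to several inputs.
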